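# ENTRYWISE PHASE RETRIEVAL FROM A CONDITIONAL QUANTILE: A THREE-REGIME MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal $x\in\mathbb C^n$ can be recovered from $N$ noisy intensities at Euclidean rate $\widetilde O(\sqrt{n/N})$ by fitting the conditional quantile

$$Q_\tau(Y\mid a)=|a^*x|^2 .$$

We determine how far this guarantee can be sharpened entry by entry when the noise may depend on the sensing vector. We assume complex Gaussian sensing, a signal norm of order one, and a conditional noise density that is positive, bounded, and Lipschitz near the quantile. The regularity constants are fixed and obey a mild compatibility condition. For $2\le n\le N$, the minimax sup-norm error for $x/\|x\|$, modulo global phase, is

$$N^{-1/2}+n^{2/3}N^{-5/6}+(n/N)^{3/2}$$

up to logarithmic factors. The lower bound conceals a change in one entry inside an oscillating noise law. The matching estimator removes bias using measurements of very small predicted intensity. As a consequence, exact support recovery for signals whose nonzero entries have equal modulus takes $n^{7/5}$ measurements up to logarithms, although nearly linearly many suffice under independent noise.

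## 1 INTRODUCTION

A reconstructed image is often read one pixel at a time. Guarantees for phase retrieval usually control the Euclidean error, which describes only the average pixel. An error of $\sqrt{n/N}$ spread evenly over $n$ entries would put each of them within $N^{-1/2}$ of the truth. Can an estimator guarantee this when the signal is identified only through a response quantile?

Huang et al. (2026) proposed the model

$$Q_\tau(Y\mid a)=|a^*x|^2,\qquad \tau\in(0,1),\tag{1}$$

together with robust quantile Wirtinger flow (RQWF). Their Euclidean rate $\sqrt{n\log N/N}$ needs no noise moments and is optimal up to the logarithm. Their proof assumes that the noise is independent of $a$, which (1) does not imply. Two improvements therefore suggest themselves: allowing dependence on $a$, and controlling every entry.

We show that the two cannot be combined at the rate $N^{-1/2}$, and we find the rate that replaces it. We keep Gaussian sensing and impose the local density conditions conditionally on $a$ (Assumption 1). With fixed, compatible regularity constants, the minimax entrywise error for the signal direction equals

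$$\Psi_{n,N}=N^{-1/2}+n^{2/3}N^{-5/6}+(n/N)^{3/2},\qquad 2\le n\le N,\tag{2}$$

up to powers of $\log N$.

The exponents come from the critical point of the map $u\mapsto|u|^2$. Suppose a pilot estimate has error $\sigma\approx\sqrt{n/N}$. On a measurement of amplitude $t\ge\sigma$, it mispredicts the intensity by about $t\sigma$. A Lipschitz density then leaves an unknown error $(t\sigma)^2$ in the quantile equation, while the sensitivity of that measurement to one entry is $t$. Hence *dark* measurements, those of amplitude at most $t$, give bias $t\sigma^2$. They form a fraction $t^2$ of the sample and give standard error $N^{-1/2}t^{-2}$. Optimizing over $\sigma\le t\le1$ suggests (2).

Both sides of this calculation need new arguments. For the upper bound, the dark measurements alone can be too weak to estimate the signal consistently in Euclidean norm. We combine them with brighter measurements through a sequence of linear corrections. For the lower bound, we construct a perturbation of the noise law that moves the quantile by a prescribed amount but has only high frequencies as a function of $a^*x$. The remaining uncertainty about $x$ averages it away.

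The direction turns out to be easier to estimate entrywise than the norm, whose rate is $N^{-1/2}+n/N$ up to logarithms. Section 3 defines the estimator, Section 4 states the results, and Appendix A proves them.

## 2 RELATED WORK

The closest work is Huang et al. (2026), whose upper and lower bounds are Euclidean. Li et al. (2026) treat real phase retrieval with Lipschitz losses and independent noise, and prove asymptotic normality for the absolute loss in fixed dimension. Huang et al. (2025) allow design-dependent noise under a conditional-mean model with finite moments. Yao (2020) constructs coordinatewise confidence intervals in sparse phase retrieval. To our knowledge, no entrywise minimax rate was known for (1).

In linear quantile regression, He et al. (2023) prove asymptotic normality of linear functionals when $n^{8/3}/N\to0$. Mammen (1996) analyzes the bias that a growing dimension creates in the empirical distribution of residuals. These results concern particular estimators. A linear response also has no critical point, so it has no dark measurements. In phase retrieval, small responses have been used for initialization (Chen et al., 2018; Duchi & Ruan, 2019). Here, small predicted intensities determine the final accuracy.

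Table 1: Guarantees for quantile-type phase retrieval.

| Work | Noise | Conclusion |
|---|---|---|
| Huang et al. (2026) | Independent of $a$ | Euclidean rate |
| Li et al. (2026), real signals | Independent of $a$ | Euclidean rate; normal limit for fixed $n$ |
| This paper | May depend on $a$ | Entrywise rate for $n\le N$, up to logarithms |

Several of our tools are borrowed. The pilot is a check-loss version of PhaseLift (Candès et al., 2013), with a standard analysis. The correction draws on kernel estimates of the quantile Hessian (Powell, 1991), stochastic Neumann series (Agarwal et al., 2017), higher-order bias removal (Robins et al., 2008), and multilevel estimation (Giles, 2008). The lower bound compares two mixtures (Tsybakov, 2009). High-frequency perturbations are classical in deconvolution (Fan, 1991). In our model the blur comes from uncertainty about the signal itself.

## 3 STATISTICAL MODEL AND DARK-MEASUREMENT DEBIASING

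**Notation.** Write $\|\cdot\|$ for the Euclidean norm and $\Lambda=\log N$. We regard $\mathbb C^n$ as a real space with inner product $\langle b,b'\rangle=\operatorname{Re}b^*b'$. For a sensing vector $a$, put

$$[b,b']=\operatorname{Re}\big(\overline{a^*b}\,a^*b'\big),\qquad\text{so that }[b,b]=|a^*b|^2 .$$

The positive constants $c,C,N_0$ depend only on the parameters $\tau,\kappa,M,\ell,R$ of Assumption 1.

The observations are independent copies of $(a,Y)$, where $Y=|a^*x|^2+\varepsilon$ and $Q_\tau(\varepsilon\mid a)=0$. Errors are measured by

$$d(z,x)=\min_\omega\|z-e^{\mathrm i\omega}x\|,\qquad d_\infty(z,x)=\min_\omega\|z-e^{\mathrm i\omega}x\|_\infty .$$

Half of the sample produces a pilot $z$, with direction $w=z/\|z\|$. The other half is cut into batches of size $m=\lfloor c_mN/\Lambda^3\rfloor$, where $c_m$ is a small constant. Set

$$\sigma=\sqrt{n/m},\qquad \eta=\frac1{6M},\qquad \gamma=\Big(1-\frac{\kappa}{132M}\Big)^{1/2},\qquad \beta_i=\frac{\gamma^{2i}}{\Lambda},$$

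and let $T(t)=\max\{k\ge0:\gamma^k\ge t\}$.

A *correction pass* has three inputs: a real subspace $\mathcal H$ with orthogonal projection $\Pi$, thresholds $t_1,\dots,t_T$, and a source of independent copies of a random *anchor* $Z\in\mathbb C^n$. For one observation, define

$$S=\tau-\mathbf 1\{Y\le|a^*z|^2\},\qquad I_\beta=\frac{\mathbf 1\{|Y-|a^*z|^2|\le\beta\}}{2\beta},\qquad W_t=\frac{\mathbf 1\{|a^*w|\le t\}}{t^2(1-e^{-t^2})}\,\Pi(aa^*w).$$

Round $k$ takes a fresh batch and fresh anchors $Z,Z'$, and computes

$$\Phi_k=S-I_{\sigma^2}\big([Z,Z']-[z,z]\big)-2\sum_{1\le j<k}I_{\beta_{k-j}}[Z,h_j],\qquad h_k=\frac\eta m\sum_{\text{batch}}W_{t_k}\Phi_k .\tag{3}$$

The pass returns $\Pi Z+\sum_{k\le T}h_k$, using one more fresh anchor. This output estimates $\Pi x$.

Residuals are always evaluated at the pilot, and earlier increments enter (3) linearly. An increment can therefore have a large Euclidean norm without biasing later rounds. Older increments have larger means and receive narrower bandwidths.

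**Algorithm 1** Dark-measurement debiasing

1. **Pilot.** On the first half of the sample, minimize $\sum_i\rho_\tau(Y_i-a_i^*Xa_i)$ over $X\succeq0$, where $\rho_\tau(s)=s(\tau-\mathbf 1\{s<0\})$. Let $zz^*$ be a best rank-one approximation of a minimizer.
2. **Coarse pass.** Use $\mathcal H=\{b:w^*b\in\mathbb R\}$, $t_k=1$, $T=T(\Lambda\sigma)$, and the constant anchor $z$.
3. **Dark pass.** Use $\Pi=\Pi_\perp=I-ww^*$, $t_k=\gamma^k$, and $T=T(t_\star)$, where
$$t_\star=\min\big\{1,\max\{\Lambda\sigma,(m\sigma^4)^{-1/6}\}\big\}.$$
Each anchor is the output of a separate coarse pass.
4. **Aggregation.** From a dark output $V$ and two further coarse outputs $Z,Z'$, record $V$, $\langle w,Z\rangle$, and $\langle\Pi_\perp Z,\Pi_\perp Z'\rangle$. Repeat this $\lceil24\Lambda\rceil$ times on fresh batches. Take medians in every real coordinate to obtain $\widehat V,\widehat\alpha,\widehat q$. Return
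$$\widehat x=\frac{\widehat\alpha w+\widehat V}{\sqrt{\widehat\alpha^2+\max\{\widehat q,0\}}}.$$

Every pass has at most $C\Lambda$ rounds. The algorithm therefore uses at most $C\Lambda^3$ batches, which fixes $c_m$. After the semidefinite program and the eigenvector computation in step 1, its arithmetic cost is $O(Nn\log N)$.

## 4 FINITE-SAMPLE ENTRYWISE THEORY

**Assumption 1.** Fix $\tau\in(0,1)$, $0<\kappa<M$, and $\ell,R>0$. The sensing vector is $a\sim\mathcal{CN}(0,I_n)$, and $1/2\le\|x\|\le2$. For almost every $a$, the conditional cdf $F_a$ of $\varepsilon$ satisfies $F_a(0)=\tau$ and has a density $f_a$ near $[-R,R]$. On $[-R,R]$ this density is $\ell$-Lipschitz and at most $M$, and $f_a(0)\ge\kappa$.

A *model* is a signal together with such a family $(F_a)$. When $F_a$ does not depend on $a$ and $\|x\|=1$, this is the setting of Huang et al. (2026).

**Theorem 2** (Entrywise recovery)**.** *Under Assumption 1, let $N\ge N_0$ and $2\le n\le N/\log^8N$. With probability at least $1-1/\log N$, Algorithm 1 satisfies*

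$$d_\infty\big(\widehat x,\,x/\|x\|\big)\le\Psi_{n,N}\log^8N .$$

**Theorem 3** (Entrywise lower bound)**.** *Suppose $\kappa R<\min\{\tau,1-\tau\}$. Let $N\ge N_0$, $2\le n\le N$, and $0<\Delta\le c\,\Psi_{n,N}/\log^2N$. There are two finite families of models satisfying Assumption 1 such that:*

- *every signal has unit norm and $|x_2|=\dots=|x_n|$;*
- *$x_1=0$ in the first family and $x_1=\Delta$ in the second;*
- *the uniform mixtures of their $N$-sample laws are within total variation distance $1/4$.*

*Consequently, every estimator $\widehat x$ has $\mathbb P\{d_\infty(\widehat x,x)\ge\Delta/2\}\ge3/8$ in one of these models.*

The compatibility condition on $\kappa R$ ensures that the class contains a density that is constant on $[-R,R]$. In the hard models, the noise depends on $a$ only through $a^*x$ and the first entry of $a$.

**Dimension regimes.** If $n>N/\log^8N$, then $\Psi_{n,N}\ge\log^{-12}N$ and the zero estimator is within a logarithmic factor of the lower bound. The two theorems therefore determine the minimax rate up to logarithms for all $2\le n\le N$.

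| Dimension | Entrywise rate | Darkest amplitude used |
|---|---|---|
| $n\le N^{1/2}$ | $N^{-1/2}$ | $1$ |
| $N^{1/2}\le n\le N^{4/5}$ | $n^{2/3}N^{-5/6}$ | $(N/n^2)^{1/6}$ |
| $N^{4/5}\le n\le N$ | $(n/N)^{3/2}$ | $(n/N)^{1/2}$ |

**Support recovery.** Call a unit vector *flat* if all its nonzero entries have the same modulus.

**Corollary 4.** *Consider flat signals under Assumption 1, with $\kappa R<\min\{\tau,1-\tau\}$ and $n$ sufficiently large. If $N\ge n^{7/5}\log^{10}n$, the support can be recovered exactly with probability at least $1-1/\log n$. If $N\le n^{7/5}/\log^3n$, every procedure fails with probability at least $3/8$ in some model.*

**Comparison with independent noise.** Let the noise be independent of $a$, with $\|x\|=1$ and $n\log N/N\to0$. Theorem 2 of Huang et al. (2026) gives RQWF the Euclidean error $O_{\mathbb P}(\sqrt{n\log N/N})$. Write its normalized, phase-aligned output as $\sqrt{1-s^2}\,x+s\xi$, where $\xi\perp x$ is a unit vector.

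RQWF is unitarily equivariant, and the data law is invariant under unitary maps that fix $x$. Hence $\xi$ is uniformly distributed and $\|s\xi\|_\infty=O_{\mathbb P}(N^{-1/2}\log N)$. Thresholding then recovers a flat support as soon as $N/(n\log^2N)\to\infty$. The exponent $7/5$ is thus caused by the dependence of the noise on $a$.

**Signal norm.** The radial calibration bound of Huang et al. (2026) contains the squared direction error, which is of order $n/N$. Under Assumption 1, no method can improve on this term by more than a logarithm.

**Proposition 5.** *On the event of Theorem 2, $|\widehat\alpha-\|x\||\le C(N^{-1/2}+n/N)\log^4N$. Conversely, let $\kappa R<\min\{\tau,1-\tau\}$, $N\ge N_0$, and $2\le n\le N$. Every estimator of $\|x\|$ has error at least*

$$c\Big(N^{-1/2}+\frac n{N\log N}\Big)$$

*with probability at least $3/8$ in some model satisfying Assumption 1.*

Dark measurements do not help here, because their sensitivity to the norm is $t^2$ rather than $t$.

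## 5 CONCLUSION

Under Gaussian sensing and local Lipschitz regularity, a conditional quantile determines the individual entries of the signal direction at the rate (2), up to logarithms. Beyond $n\approx\sqrt N$, this is slower than an even spread of the Euclidean error, but faster than the rate for the norm. The logarithmic factors in our bounds do not match, and the sample splitting in Algorithm 1 is designed for the proof rather than for practice. Smoother densities and structured sensing remain open.

## REFERENCES

N. Agarwal, B. Bullins, and E. Hazan. Second-order stochastic optimization for machine learning in linear time. *Journal of Machine Learning Research*, 18, 2017.

E. J. Candès, T. Strohmer, and V. Voroninski. PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming. *Communications on Pure and Applied Mathematics*, 66(8), 2013.

P. Chen, A. Fannjiang, and G.-R. Liu. Phase retrieval with one or two diffraction patterns by alternating projections with the null initialization. *Journal of Fourier Analysis and Applications*, 24, 2018.

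J. C. Duchi and F. Ruan. Solving (most) of a set of quadratic equalities: Composite optimization for robust phase retrieval. *Information and Inference*, 8(3), 2019.

J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics*, 19(3), 1991.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

X. He, X. Pan, K. M. Tan, and W.-X. Zhou. Smoothed quantile regression with large-scale inference. *Journal of Econometrics*, 232(2), 2023.

G. Huang, S. Li, and D. Needell. Stable phase retrieval: Optimal rates in Poisson and heavy-tailed models. arXiv:2510.00551, 2025.

X. Huang, Z. Wu, Y. Wang, Y. Yan, and Z. Shen. Complex phase retrieval via conditional quantiles: Finite-sample recovery without noise moments. arXiv:2612.32056, 2026.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

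Z. Li, F. Ruan, and Y. Zhang. Robust phase retrieval with heavy-tailed noise. arXiv:2612.48858, 2026.

E. Mammen. Empirical process of residuals for high-dimensional linear models. *The Annals of Statistics*, 24(1), 1996.

J. L. Powell. Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics*. Cambridge University Press, 1991.

J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. IMS, 2008.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Yao. Constructing confidence intervals for the signals in sparse phase retrieval. arXiv:2009.12487, 2020.

## A PROOFS

Throughout, $N\ge N_0$. Sections A.1–A.3 work under the hypotheses of Theorem 2, which imply $\Lambda^2\sigma\le1$.

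### A.1 Auxiliary statements

Write $f=f_a(0)\in[\kappa,M]$. For every real $s$,

$$|F_a(s)-\tau-fs|\le Cs^2 .\tag{4}$$

For $|s|\le R$ this follows from the Lipschitz condition. Otherwise the left side is at most $1+M|s|\le Cs^2$.

**Lemma 6** (Pilot)**.** *The pilot satisfies $\mathbb P\{d(z,x)>\sigma\}\le C\Lambda^{-3/2}$.*

*Proof.* The objective is almost surely coercive on the semidefinite cone, so a minimizer $\widehat X$ exists. For Hermitian $H$, put

$$\|H\|_\circ^2=\mathbb E(a^*Ha)^2=(\operatorname{tr}H)^2+\|H\|_F^2 .$$

Call $H$ feasible if $xx^*+H\succeq0$. A feasible $H$ has at most one negative eigenvalue, so its nuclear norm is at most $3\|H\|_\circ$. In particular, $\mathbb E|a^*Ha|^3\le C\|H\|_\circ^3$. By (4), the excess check risk at $xx^*+H$ is

$$\mathbb E\int_0^{a^*Ha}(F_a(s)-\tau)\,ds\ge\frac\kappa4\|H\|_\circ^2\qquad\text{if }\|H\|_\circ\le c .$$

Let $m_0=\lfloor N/2\rfloor$, and let $\varsigma_i$ be independent random signs. The check loss is 1-Lipschitz. By symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12), the expected uniform deviation of the empirical excess risk over feasible $H$ with $\|H\|_\circ\le s$ is at most

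$$Cs\,\mathbb E\Big\|\frac1{m_0}\sum_i\varsigma_ia_ia_i^*\Big\|_{\rm op}\le Cs\sqrt{n/N}.$$

The last step is Bernstein's inequality on a $1/4$-net of the sphere.

If $\|\widehat X-xx^*\|_\circ>s$, convexity gives a feasible $H$ with $\|H\|_\circ=s$ and nonpositive empirical excess risk. For $s\le c$, Markov's inequality bounds the probability of this event by $Cs^{-1}\sqrt{n/N}$. Finally,

$$\|x\|\,d(z,x)/\sqrt2\le\|zz^*-xx^*\|_F\le2\|\widehat X-xx^*\|_F .$$

Take $s=\sigma/6$ and use $\sigma\ge c\Lambda^{3/2}\sqrt{n/N}$. □

Until the end of Section A.3, condition on a pilot with $d(z,x)\le\sigma$, and choose the phase of $x$ so that $z^*x>0$. Then $\|x-z\|\le\sigma$ and $1/4\le\|z\|\le3$.

For $\Lambda\sigma\le t\le1$, let $\mathbb E_t$ and $\|\cdot\|_{t,p}$ denote expectation and $L^p$ norm over $a$ conditional on $|a^*w|\le t$. This event has probability $1-e^{-t^2}\ge t^2/2$ and is independent of $\Pi_\perp a$. Hence

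$$\|a^*b\|_{t,p}\le C\big(t|w^*b|+\|\Pi_\perp b\|\big),\qquad p\le24 .\tag{5}$$

For a unit vector $e\in\mathcal H$, we have $\langle e,\Pi(aa^*w)\rangle=[w,e]$. On the conditioning event, $|[w,e]|\le t|a^*e|$. Cauchy–Schwarz therefore gives, for any real function $\Phi$ of the observation,

$$\|\mathbb E[W_t\Phi]\|\le\frac Ct\big\|\mathbb E[\Phi\mid a]\big\|_{t,2},\qquad \mathbb E[\langle e,W_t\rangle^2\Phi^2]\le\frac C{t^4}\big\|\mathbb E[\Phi^2\mid a]\big\|_{t,2}.\tag{6}$$

Put $\Omega=[x,x]-[z,z]$ and $\bar I_\beta=\mathbb E[I_\beta\mid a]$. By (5), $\|\Omega\|_{t,12}\le Ct\sigma$. For $\sigma^2\le\beta\le R/2$, treating $|\Omega|\le R/2$ and $|\Omega|>R/2$ separately gives

$$|\bar I_\beta-f|\le\ell(\beta+|\Omega|)+C|\Omega|^3/\sigma^2 .$$

Also $\mathbb E[S\mid a]=\tau-F_a(-\Omega)$ and $I_\beta^2=I_\beta/(2\beta)$. Together with (4), these facts yield

$$\big\|\mathbb E[S\mid a]-f\Omega\big\|_{t,2}\le Ct^2\sigma^2,\qquad\|\bar I_\beta-f\|_{t,4}\le C(\beta+t\sigma),\qquad\big\|\mathbb E[I_\beta^2\mid a]\big\|_{t,4}\le\frac C\beta .\tag{7}$$

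Every bandwidth in (3) lies in $[\sigma^2,R/2]$, because $\gamma^T\ge\Lambda\sigma$.

Define the symmetric operator $J_tb=2\,\mathbb E\{W_tf[z,b]\}$ on $\mathcal H$. Its quadratic form is $2\|z\|t^{-2}\,\mathbb E_t\{f[w,b]^2\}$, and

$$\mathbb E_t[w,b]^2=(w^*b)^2\,\mathbb E_t|a^*w|^4+\tfrac12\|\Pi_\perp b\|^2\,\mathbb E_t|a^*w|^2 .$$

In the coarse pass $t=1$, and in the dark pass $w^*b=0$. In both cases this expression lies between $t^2\|b\|^2/11$ and $t^2\|b\|^2$. The spectrum of $J_t$ is thus contained in $[\kappa/22,6M]$, and

$$\|I-\eta J_t\|_{\rm op}\le\gamma^2 .\tag{8}$$

### A.2 Bias and variance of a correction pass

For a random vector, let $\operatorname{sd}(V)=\sup_{\|e\|=1}\operatorname{Var}(\langle e,V\rangle)^{1/2}$. This is a seminorm, and $\mathbb E\|V-\mathbb EV\|^2\le2n\operatorname{sd}(V)^2$.

**Lemma 7.** *The output $Z$ of a coarse pass satisfies*

$$\|\mathbb EZ-x\|\le2\Lambda\sigma^2,\qquad\operatorname{sd}(Z)\le Cm^{-1/2}.$$

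*The output $V$ of a dark pass with $T$ rounds satisfies*

$$\|\mathbb EV-\Pi_\perp x\|\le\Lambda^2\sigma^2\gamma^T,\qquad\operatorname{sd}(V)\le Cm^{-1/2}\gamma^{-2T}.$$

*Proof.* We apply one argument twice, first to the coarse pass and then to the dark pass. Write the anchor as $Z=\bar z+\zeta$, where $\mathbb E\zeta=0$. In both passes,

$$\|\bar z-z\|\le3\sigma,\qquad\operatorname{sd}(\zeta)\le Cm^{-1/2},\qquad\mathbb E\|Z-z\|^2\le C\sigma^2 .\tag{9}$$

This is trivial for the constant anchor. For the dark pass it follows from the conclusion for the coarse pass. By (5), $\|a^*\bar z\|_{t,p}\le Ct$.

Put $b_0=x-\bar z$ and $\xi_k=\Pi b_0-\sum_{j\le k}h_j$. The error of the output is $\Pi\zeta-\xi_T$. Let $\epsilon_k=\epsilon_0\gamma^k$, where $\epsilon_0=\sigma$ in the coarse pass and $\epsilon_0=\Lambda^2\sigma^2\le\sigma$ in the dark pass. With $t_0=1$, it suffices to prove that

$$\|\mathbb E\xi_k\|\le\epsilon_k,\qquad\operatorname{sd}(\xi_k)\le\nu_k:=C_1m^{-1/2}t_k^{-2}\tag{10}$$

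for a constant $C_1\ge1$. Both bounds hold at $k=0$. The constants $C$ below do not depend on the $C_1$ of the current pass.

Fix $1\le k\le T$, write $t=t_k$, and assume (10) for smaller indices. Since $\gamma\ge1/2$, for $j<k$ we have

$$\|\mathbb Eh_j\|\le3\epsilon_j,\qquad\operatorname{sd}(h_j)\le2\nu_j,\qquad(\mathbb E\|h_j\|^2)^{1/2}\le CC_1\sigma t_j^{-2}.\tag{11}$$

Recall that $\gamma^k\ge\Lambda\sigma$, $T\le C\Lambda$, and $\Lambda^2\sigma\le1$. Summing geometric series in each pass gives

$$t\sigma^2+\frac\sigma t\epsilon_{k-1}+\sum_{j<k}(\beta_{k-j}+\sigma)\epsilon_j\le\frac{C\epsilon_k}\Lambda,\tag{12}$$

$$\sum_{j<k}\Big(\beta_{k-j}+\frac\sigma t\Big)\nu_j\le\frac{C\nu_k}\Lambda,\qquad\sum_{j<k}\frac{\sigma t}{t_j^2\sqrt{\beta_{k-j}}}\le\frac C{\sqrt\Lambda}.\tag{13}$$

For example, the summands of the last sum are $\sqrt\Lambda\,\sigma\gamma^{j-k}$ in the coarse pass and $\sqrt\Lambda\,\sigma\gamma^{-j}$ in the dark pass.

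*Mean.* The two anchors, the new observation, and the collection of earlier increments are independent. Therefore

$$\mathbb E[\Phi_k\mid a]=\mathbb E[S\mid a]-\bar I_{\sigma^2}\big([\bar z,\bar z]-[z,z]\big)-2\sum_{j<k}\bar I_{\beta_{k-j}}[\bar z,\mathbb Eh_j].$$

Replace $\mathbb E[S\mid a]$ by $f\Omega$ and every $\bar I_\beta$ by $f$. By (7) and (11), the resulting error in $\|\cdot\|_{t,2}$ is at most

$$Ct^2\sigma^2+Ct\sum_{j<k}(\beta_{k-j}+\sigma)\epsilon_j .$$

The expression that remains equals

$$f\big\{2[z,\mathbb E\xi_{k-1}]+2[\bar z-z,\mathbb E\xi_{k-1}]+2[\bar z,b_0-\Pi b_0]+[b_0,b_0]\big\}.$$

The second term in braces has norm at most $C\sigma\epsilon_{k-1}$. The last two terms have norm at most $Ct\epsilon_k/\Lambda$, for the following reasons.

- In the coarse pass, $b_0=\Pi b_0$ and $\|b_0\|\le\sigma$. Their norm is at most $C\sigma^2$.
- In the dark pass, $\|b_0\|\le2\Lambda\sigma^2$ and $b_0-\Pi b_0$ is a multiple of $w$. By (5), their norm is at most $C(t^2\Lambda\sigma^2+\Lambda^2\sigma^4)\le Ct^2\Lambda\sigma^2$.

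Now (6) and (12) give $\|\mathbb Eh_k-\eta J_t\mathbb E\xi_{k-1}\|\le C\epsilon_k/\Lambda$. By (8),

$$\|\mathbb E\xi_k\|\le(\gamma+C/\Lambda)\epsilon_k\le\epsilon_k .$$

*Sampling noise.* Let $\mathcal F$ be generated by the two anchors and the earlier increments. By (6), (7), and Minkowski's inequality,

$$\mathbb E[\langle e,W_t\rangle^2\Phi_k^2\mid\mathcal F]^{1/2}\le\frac C{t^2}\Big(1+\frac{\|[Z,Z']-[z,z]\|_{t,8}}\sigma+\sum_{j<k}\frac{\|[Z,h_j]\|_{t,8}}{\sqrt{\beta_{k-j}}}\Big).$$

By (5), the two numerators are at most

$$C\big(t\|Z-z\|+t\|Z'-z\|+\|Z-z\|\|Z'-z\|\big)\quad\text{and}\quad C(t+\|Z-z\|)\|h_j\|,$$

respectively. Take root mean squares, using independence, (9), (11), and (13). The result is

$$\operatorname{sd}\big(h_k-\mathbb E[h_k\mid\mathcal F]\big)\le Cm^{-1/2}t^{-2}+C\nu_k/\sqrt\Lambda .\tag{14}$$

*Propagated noise.* Let $B_\beta(b,b')=\mathbb E\{W_tI_\beta[b,b']\}$. This is a deterministic, symmetric, real-bilinear map. By (5)–(7),

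$$\|B_\beta(b,b')\|\le\frac Ct\|b\|\|b'\|,\qquad\|B_\beta(\bar z,b)\|\le C\|b\|,$$

and $\|2B_\beta(\bar z,b)-J_tb\|\le C(\beta+\sigma/t)\|b\|$ for $b\in\mathcal H$. Up to a deterministic vector, $-\eta^{-1}\mathbb E[h_k\mid\mathcal F]$ equals

$$-J_t\xi_{k-1}+B_{\sigma^2}(Z,Z')+\sum_{j<k}\big\{2B_{\beta_{k-j}}(\bar z,h_j)-J_th_j\big\}+2\sum_{j<k}B_{\beta_{k-j}}(\zeta,h_j).$$

If a random vector $h$ is independent of $\zeta$, conditioning on $h$ shows that

$$\operatorname{sd}(B_\beta(\zeta,h))\le Ct^{-1}\operatorname{sd}(\zeta)\,(\mathbb E\|h\|^2)^{1/2}.$$

Hence $\operatorname{sd}(B_{\sigma^2}(Z,Z'))\le Cm^{-1/2}$. By (11) and (13), each of the two sums has $\operatorname{sd}$ at most $C\nu_k/\Lambda$. Combining these bounds with (8) and (14) gives

$$\operatorname{sd}(\xi_k)\le\big(\gamma^2+C/C_1+C/\sqrt\Lambda\big)\nu_k .$$

This is at most $\nu_k$ when $C_1$ and $N_0$ are large, which completes the induction. □

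### A.3 Proof of Theorem 2

Write $x=\alpha w+x_\perp$, where $x_\perp=\Pi_\perp x$. Then $\alpha\ge1/4$ and $q:=\|x_\perp\|^2\le\sigma^2$. Put $t=\gamma^{T(t_\star)}\in[t_\star,2t_\star]$ and

$$E_0=\Lambda\sigma^2+m^{-1/2},\qquad E_1=\Lambda^2\sigma^2t+m^{-1/2}t^{-2}.$$

Since $\Lambda\sigma\le t\le1$, we have $\sigma E_0\le E_1$.

By Lemma 7, one repetition estimates each real coordinate of $x_\perp$ with root mean square error at most $CE_1$, and estimates $\alpha$ with error at most $CE_0$. The statistic $\langle\Pi_\perp Z,\Pi_\perp Z'\rangle$ has mean $\|\Pi_\perp\mathbb EZ\|^2=q+O(\Lambda\sigma^3)$ and standard deviation at most $C\sigma m^{-1/2}$. It therefore estimates $q$ with error at most $C\sigma E_0$.

Each of these $2n+2$ errors exceeds twice its bound with probability at most $1/4$. By Hoeffding's inequality, all medians are within twice their bounds, except with probability $(2n+2)N^{-3}$. Now compare $\widehat x$ with

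$$\frac x{\|x\|}=\frac w{\sqrt{1+q/\alpha^2}}+\frac{x_\perp}{\sqrt{\alpha^2+q}}.$$

The coefficient of $w$ has error at most $C(|\widehat q-q|+q|\widehat\alpha-\alpha|)\le C\sigma E_0$. The second term has sup-norm error at most $C(E_1+\sigma E_0)$. Thus $d_\infty(\widehat x,x/\|x\|)\le CE_1$.

Since $\sigma^{4/3}m^{-1/6}=n^{2/3}m^{-5/6}$, the choice of $t_\star$ gives

$$E_1\le C\Lambda^3\big(m^{-1/2}+\sigma^{4/3}m^{-1/6}+\sigma^3\big)=C\Lambda^3\Psi_{n,m}\le C\Lambda^{15/2}\Psi_{n,N}.$$

Adding the failure probability of Lemma 6 and enlarging $N_0$ proves the theorem. □

### A.4 An oscillating kernel

We identify $\mathbb C$ with $\mathbb R^2$. The *spectrum* of a function is the support of its Fourier transform.

**Lemma 8.** *There is a function $K:\mathbb R\times\mathbb C\to\mathbb R$, twice continuously differentiable in its first argument, with the following properties.*

1. *$K(|u|^2,u)=1$ for every $u$, and $K(s,u)=0$ for $s\le-1$.*
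2. *For $j=0,1,2$,*
$$|\partial_s^jK(s,u)|\le C(1+|u|)^{-j}\big(1+\big|\sqrt{s_+}-|u|\big|\big)^{-4}.$$
3. *For each $s$, the function $\partial_sK(s,\cdot)$ is Schwartz, with spectrum in $\{2\le|\xi|\le3\}$.*

*Proof.* Choose a nonzero, smooth, radial function $h\ge0$ supported in $\{2\le|\xi|\le3\}$. Then $\varphi(u)=\int h(\xi)e^{\mathrm i\xi\cdot u}d\xi$ is real, radial, and Schwartz. With $\mathsf J_0$ the Bessel function, define

$$k_0(\rho,u)=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(u-\rho e^{\mathrm i\omega})\,d\omega=\int h(\xi)\,\mathsf J_0(\rho|\xi|)\,e^{\mathrm i\xi\cdot u}\,d\xi,$$

$$D(\rho)=k_0(\rho,\rho)=\int h(\xi)\,\mathsf J_0(\rho|\xi|)^2\,d\xi .$$

Both functions are even in $\rho$, and $k_0$ is radial in $u$. We take $\rho\ge0$ below.

The zeros of $\mathsf J_0$ are isolated, so $D>0$. For large $s$, $\mathsf J_0(s)=\sqrt{2/(\pi s)}\cos(s-\pi/4)+O(s^{-3/2})$, and every derivative of $\mathsf J_0$ is $O(s^{-1/2})$. Hence $D\ge c/(1+\rho)$ and $|D^{(j)}|\le C/(1+\rho)$ for $j\le4$.

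For real $u\ge0$, we have $|u-\rho e^{\mathrm i\omega}|\ge\max\{|\rho-u|,\rho|\omega|/\pi\}$. The rapid decay of the derivatives of $\varphi$ then gives

$$|\partial_\rho^jk_0(\rho,u)|\le C(1+\rho)^{-1}\big(1+|\rho-|u||\big)^{-6},\qquad j\le4 .$$

So $k=k_0/D$ satisfies $k(|u|,u)=1$ and $|\partial_\rho^jk|\le C(1+|\rho-|u||)^{-6}$.

For $s\ge0$, set $K(s,u)=k(\sqrt s,u)$, so that $\partial_s=(2\rho)^{-1}\partial_\rho$. Near zero, evenness gives $\rho^{-1}\partial_\rho k(\rho,u)=\int_0^1\partial_\rho^2k(v\rho,u)\,dv$, which is again smooth and even. It follows that

$$|\partial_s^jK|\le C(1+\rho)^{-j}\big(1+|\rho-|u||\big)^{-6},\qquad j\le2 .$$

Since $1+|u|\le(1+\rho)(1+|\rho-|u||)$, this proves property 2 for $s\ge0$. Property 3 follows from the Fourier formula for $k_0$.

For $s<0$, use the classical reflection

$$K(s,u)=\chi_0(s)\{6K(-s,u)-8K(-2s,u)+3K(-3s,u)\},$$

where $\chi_0$ is smooth, equals one near zero, and vanishes on $(-\infty,-1]$. The value and first two derivatives match at zero, and properties 2 and 3 are preserved. □

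### A.5 Concealing an intensity shift

Assume $\kappa R<\min\{\tau,1-\tau\}$. Choose $\kappa_0\in(\kappa,M)$ and $R_0>R$ with $\kappa_0R_0<\min\{\tau,1-\tau\}$. Let $f_0=\kappa_0$ on $[-R_0,R_0]$, and put

$$f_0(\pm(R_0+s))=\kappa_0(1+s/b_\pm)^{-2},\qquad s\ge0 .$$

Choose $b_\pm>0$ so that $f_0$ is a density whose cdf satisfies $F_0(0)=\tau$. Independent noise with this density satisfies Assumption 1. Moreover, $f_0(s)\asymp(1+|s|)^{-2}$, and

$$\chi^2\big(f_0(\cdot-b)\,\|\,f_0\big)\le Cb^2\qquad(b\in\mathbb R).\tag{15}$$

For $|b|\le1$ this follows from $|f_0'|\le Cf_0$. For $|b|>1$ it follows from $f_0(s-b)\le Cb^2f_0(s)$.

Let $p=n-1$ and $\bar x=p^{-1/2}(0,1,\dots,1)$. For a constant $c_r\le1/2$ chosen below, set

$$r=c_r\sqrt{n/N},\qquad L=4\sqrt\Lambda,\qquad\lambda=10\sqrt\Lambda/r .$$

For $\theta\in\{\pm1\}^p$, define the unit vector

$$x_\theta=p^{-1/2}\big(0,\ \sqrt{1-r^2}+\mathrm ir\theta_1,\ \dots,\ \sqrt{1-r^2}+\mathrm ir\theta_p\big).$$

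The variables $u=a^*x_\theta$ and $v=a^*e_1$ are independent $\mathcal{CN}(0,1)$. Fix a real radial Schwartz function $\phi$ on $\mathbb C$ with $\phi(0)=1$ and spectrum in the unit disc.

**Lemma 9.** *There are constants $c_1,c_r>0$ for which the following holds when $\sqrt N\le n\le N$. Let $A(u,v)$ be a real polynomial in the real coordinates of $u$ and $v$. Let $A_1=A$, or let $A_1=A\cdot(1-\phi(u/t))$ with $t\ge1/\lambda$. Suppose that, for all $u,v$,*

$$|A_1(u,v)|\le c_1\lambda^{-4}(1+\lambda|u|)^2(1+|v|/L)^2 .\tag{16}$$

*Let $\widetilde P_\theta$ be the law of $(a,Y)$ when $Y=|u|^2+A_1(u,v)+\varepsilon$ and $\varepsilon\sim f_0$ is independent of $a$. Then there are models $Q_\theta$ with signal $x_\theta$ that satisfy Assumption 1 and*

$$\operatorname{TV}\big(\mathbb E_\theta Q_\theta^{\otimes N},\ \mathbb E_\theta\widetilde P_\theta^{\otimes N}\big)\le C/N,$$

*where $\theta$ is uniform.*

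*Proof. Step 1: the models.* Put

$$G(y,u,v)=\kappa_0A_1(u,v)K(\lambda^2y,\lambda u),\qquad g=\partial_yG,\qquad\mathcal E_\theta=\{|u|\le L,\ |v|\le L\}.$$

Under $Q_\theta$, let the conditional cdf of $Y$ be

$$F_0(y-|u|^2-A_1)+G(y,u,v)\quad\text{on }\mathcal E_\theta,\qquad F_0(y-|u|^2)\quad\text{elsewhere}.$$

Write $\delta=|\sqrt{y_+}-|u||$. For $|v|\le L$ and every $u$, Lemma 8 and (16) give

$$|g|\le Cc_1\frac{1+|u|}\lambda(1+\lambda\delta)^{-4},\qquad|\partial_yg|\le Cc_1 .\tag{17}$$

On $\mathcal E_\theta$ we have $|u|\le L\le\lambda$, so $|A_1|\le16c_1$. The function $g$ vanishes for $y\le-\lambda^{-2}$. For larger $y$,

$$1+|y-|u|^2|\le2+\delta(\delta+2|u|)\le2(1+\lambda\delta)^2 .$$

Therefore, on $\mathcal E_\theta$,

$$|g|\le Cc_1\frac{1+|u|}\lambda\big(1+|y-|u|^2|\big)^{-2}\le Cc_1f_0(y-|u|^2-A_1).\tag{18}$$

Choose $c_1$ small, with $16c_1<R_0-R$. Since $G$ vanishes at $y=\pm\infty$, the definition gives a positive probability density. On $|y-|u|^2|\le R$ this density equals $\kappa_0+g$, so it lies in $[\kappa,M]$ and is $\ell$-Lipschitz. At $y=|u|^2$ the cdf equals $F_0(-A_1)+\kappa_0A_1=\tau$. Thus $Q_\theta$ satisfies Assumption 1 with signal $x_\theta$.

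Let $g_\theta(y,a)=\mathbf 1_{\mathcal E_\theta}\,g(y,u,v)$. Let $\widetilde Q_\theta$ be obtained by adding $g_\theta$ to the conditional density of $\widetilde P_\theta$. It agrees with $Q_\theta$ on $\mathcal E_\theta$, so their $N$-sample laws differ by at most $2Ne^{-L^2}$ in total variation. It remains to compare $\widetilde Q_\theta$ with $\widetilde P_\theta$.

*Step 2: separated signals have almost orthogonal perturbations.* Call $\theta,\theta'$ *separated* if $s^2:=1-|x_\theta^*x_{\theta'}|^2\ge r^2/2$. Define

$$\Gamma(\theta,\theta')=\int_{|y|\le N^2}\mathbb E_a[g_\theta g_{\theta'}]\,dy .$$

By (18), $|g_\theta|\le C$ and $\int|g_{\theta'}|\,dy\le C$. Hence $|\Gamma|\le C$ for every pair. We claim that $|\Gamma|\le CN^{-8}$ for separated pairs.

By (17), deleting the factor $\mathbf 1\{|u|\le L\}$ from $g_\theta$ changes $\Gamma$ by at most

$$C\,\mathbb E\big[(1+|u|)\mathbf 1\{|u|>L\}\big]\le CN^{-8}.$$

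Fix $|y|\le N^2$ and $|v|\le L$. The function $\partial_sK(\lambda^2y,\lambda\,\cdot)$ has spectrum in $\{|\xi|\ge2\lambda\}$. Multiplication by a polynomial does not enlarge a spectrum, and multiplication by $\phi(\cdot/t)$ enlarges it by at most $1/t\le\lambda$. Hence $g(y,\cdot,v)$ has spectrum in $\{|\xi|\ge\lambda\}$. By (17), its $L^2(\mathbb C)$ norm is at most $CN^{3/2}$.

Given $u'=a^*x_{\theta'}$ and $v$, the variable $u$ is complex Gaussian with variance $s^2$. Its characteristic function has modulus $e^{-s^2|\xi|^2/4}$. Plancherel's theorem and Cauchy–Schwarz give

$$\big|\mathbb E[g(y,u,v)\mid u',v]\big|\le CN^{3/2}s^{-1}e^{-s^2\lambda^2/4}\le CN^{-8}.$$

Integrating against $|g_{\theta'}|$ proves the claim.

*Step 3: two posterior draws are separated.* Let $\bar P$ be the model with signal $\bar x$ and independent noise $f_0$. We have $\|x_\theta-\bar x\|^2\le2r^2$, and (16) gives $\mathbb EA_1^2\le C\lambda^{-4}$. By (15), $\chi^2(\widetilde P_\theta\|\bar P)\le Cr^2$. By (18),

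$$\mathbb E_a\int\frac{g_\theta^2}{f_0(y-|a^*\bar x|^2)}\,dy\le\frac C{\lambda^2}\,\mathbb E\big[(1+|u|)^2(1+|u|^2+|a^*\bar x|^2)^2\big]\le Cr^2 .$$

Thus $\chi^2(\widetilde Q_\theta\|\bar P)\le Cr^2$ as well. These constants do not depend on $c_r$, so we can choose $c_r$ such that $(1+Cr^2)^N\le e^{p/64}$.

Draw $\theta$ uniformly. Given $\theta$, let $\mathcal D$ consist of $N-1$ independent observations, a fixed number from $\widetilde Q_\theta$ and the rest from $\widetilde P_\theta$. Draw $\theta'$ from the posterior given $\mathcal D$. Then $\theta$ and $\theta'$ are conditionally independent posterior draws, and each is marginally uniform.

If $\mathcal D$ were drawn from $\bar P^{\otimes(N-1)}$ instead, with the same rule for producing $\theta'$, then $\theta'$ would be independent of $\theta$. Hoeffding's inequality would bound the probability of $|\theta\cdot\theta'|>p/4$ by $2e^{-p/32}$. Changing measure by Cauchy–Schwarz, the actual probability is at most

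$$\big(e^{p/64}\cdot2e^{-p/32}\big)^{1/2}=\sqrt2\,e^{-p/128}.$$

Each of $|\sum_j\theta_j|$ and $|\sum_j\theta_j'|$ exceeds $p/4$ with probability at most $2e^{-p/32}$. Outside these three events,

$$x_\theta^*x_{\theta'}=1-r^2+r^2\frac{\theta\cdot\theta'}p+\mathrm ir\sqrt{1-r^2}\,\frac{\sum_j(\theta_j'-\theta_j)}p$$

has real part in $[0,1-3r^2/4]$ and imaginary part of modulus at most $r/2$. The pair is then separated. Since $p\ge\sqrt N-1$, Step 2 gives $\mathbb E\,\Gamma(\theta,\theta')\le CN^{-8}$.

*Step 4: exchanging one observation at a time.* Let $H_i=\mathbb E_\theta[\widetilde Q_\theta^{\otimes i}\otimes\widetilde P_\theta^{\otimes(N-i)}]$, and let $\mathcal D$ denote all observations except the $i$th. Then

$$2\operatorname{TV}(H_i,H_{i-1})=\mathbb E_{\mathcal D}\,\mathbb E_a\int\big|\mathbb E[g_\theta(y,a)\mid\mathcal D]\big|\,dy .$$

By (18), the range $|y|>N^2$ contributes at most $CN^{-2}$. By Cauchy–Schwarz and Step 3, the remaining range contributes at most

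$$\big(2N^2\,\mathbb E\,\Gamma(\theta,\theta')\big)^{1/2}\le CN^{-3}.$$

Summing over $i$ proves the lemma. □

### A.6 Proofs of Theorem 3, Corollary 4, and Proposition 5

*Proof of Theorem 3.* Let

$$A(u,v)=\big|\sqrt{1-\Delta^2}\,u+\Delta v\big|^2-|u|^2,\qquad\text{so that}\qquad|A|\le2\Delta|u||v|+\Delta^2(|u|^2+|v|^2).$$

Suppose first that $n<\sqrt N$, so that $\Psi_{n,N}\le3N^{-1/2}$. Take the two signals $\bar x$ and $\sqrt{1-\Delta^2}\,\bar x+\Delta e_1$, both with independent noise $f_0$. By (15), their one-sample $\chi^2$ divergence is at most $C\Delta^2\le Cc^2/N$. For small $c$, their $N$-sample laws are within $1/4$ in total variation.

Now suppose that $n\ge\sqrt N$. Let $P_\theta$ have signal $\sqrt{1-\Delta^2}\,x_\theta+\Delta e_1$ and independent noise $f_0$. Under $P_\theta$, $Y=|u|^2+A+\varepsilon$. These models form the second family, and the models $Q_\theta$ of Lemma 9 will form the first. For a small constant $c_2$, put

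$$t=\Delta L\lambda^2/c_2 .$$

*Case 1: $t\le1/\lambda$.* Here $\Delta\le c_2/(L\lambda^3)$, so $A_1=A$ satisfies (16) when $c_2$ is small. Then $\widetilde P_\theta=P_\theta$, and Lemma 9 gives the required bound.

*Case 2: $t>1/\lambda$.* Take $A_1=A\cdot(1-\phi(u/t))$. Since $\phi$ is smooth and radial, $|1-\phi(u/t)|\le C\min\{1,|u|/t,|u|^2/t^2\}$. Hence

$$|A_1|\le C|u|^2\Big(\frac{\Delta|v|}t+\Delta^2+\frac{\Delta^2|v|^2}{t^2}\Big)\le C\big(c_2+\Delta^2\lambda^2\big)\frac{|u|^2}{\lambda^2}\Big(1+\frac{|v|}L\Big)^2 .$$

Because $\Psi_{n,N}\le3\sqrt{n/N}$, we have $\Delta\lambda\le C\Lambda^{-3/2}$. So (16) holds for small $c_2$ and large $N$, and Lemma 9 applies.

The part of the shift that is not concealed is $A\,\phi(u/t)$, which is concentrated on dark measurements. By (15) and $\Delta\le t$,

$$N\chi^2(\widetilde P_\theta\|P_\theta)\le CN\,\mathbb E[A^2\phi(u/t)^2]\le CN(\Delta^2t^4+\Delta^4t^2)\le C\Delta^6\Lambda^6\frac{N^5}{n^4}.\tag{19}$$

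The condition $t>1/\lambda$ means that $\Delta>c_3(n/N)^{3/2}/\Lambda^2$ for a constant $c_3$. On the other hand, $n\ge\sqrt N$ gives

$$\Delta\le3c\max\{n^{2/3}N^{-5/6},(n/N)^{3/2}\}/\Lambda^2 .$$

If $3c<c_3$, the maximum must be its first entry. Then (19) is at most $C\Lambda^{-6}$, so $\operatorname{TV}(\widetilde P_\theta^{\otimes N},P_\theta^{\otimes N})\le C\Lambda^{-3}$. Together with Lemma 9, this puts the two mixtures within $1/4$.

Finally, $d_\infty(\widehat x,x)\ge\big||\widehat x_1|-|x_1|\big|$. The two error probabilities of the test $\mathbf 1\{|\widehat x_1|\ge\Delta/2\}$ under the mixtures sum to at least $3/4$. Either error implies $d_\infty(\widehat x,x)\ge\Delta/2$. □

*Proof of Corollary 4.* For the upper bound, use only $N'=\lceil n^{7/5}\log^{10}n\rceil$ observations. Then $\Psi_{n,N'}\log^8N'=o(n^{-1/2})$. Every nonzero entry of a flat signal has modulus at least $n^{-1/2}$. By Theorem 2, thresholding $|\widehat x_j|$ at $1/(2\sqrt n)$ recovers the support.

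For the lower bound, it suffices to treat $N=\lfloor n^{7/5}/\log^3n\rfloor$, since observations can be discarded. Then $\Psi_{n,N}\ge n^{-1/2}\log^{5/2}n$, so Theorem 3 applies with $\Delta=n^{-1/2}$. For this $\Delta$, both families consist of flat signals. Their supports are $\{2,\dots,n\}$ and $\{1,\dots,n\}$, respectively. □

*Proof of Proposition 5.* In the notation of Section A.3, $|\widehat\alpha-\alpha|\le CE_0$ and $|\alpha-\|x\||\le C\sigma^2$. This gives the upper bound.

For the lower bound, first compare $\bar x$ with $(1+cN^{-1/2})\bar x$ under independent noise $f_0$. By (15), the $N$-sample laws are within $1/4$ for small $c$. This gives the term $N^{-1/2}$, which dominates when $n<\sqrt N$.

For $n\ge\sqrt N$, let $\Delta=c_1/(3\lambda^2)\asymp n/(N\log N)$. The shift $A_1=(2\Delta+\Delta^2)|u|^2$ satisfies (16), and $\widetilde P_\theta$ is then the model with signal $(1+\Delta)x_\theta$ and independent noise $f_0$. By Lemma 9, mixtures of models with norms $1$ and $1+\Delta$ are within $1/4$ in total variation. The testing argument above finishes the proof. □
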